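# ON THE DECOUPLED SOLUTION OF A SYSTEM OF GENERALIZED NONLINEAR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of generalized nonlinear variational inequalities can be written as $x=\Phi y$, $y=\Psi x$. Li, Guo, Liu and Kang solve it by two separate iterations, one for $\Phi\Psi$ and one for $\Psi\Phi$, whose limits match because the solution is unique. We ask whether separate computation remains possible without uniqueness. For nonexpansive $\Phi,\Psi$ from $\mathbb R^d$ into the unit ball, we show that it does, but that only randomized methods are efficient. To reach a residual $\varepsilon<1/8$ when $d\ge2$, a deterministic method needs at least $(8\varepsilon)^{-(d-1)/4}$ evaluations of the composite mappings, and $(26/\varepsilon)^{4d}$ suffice. A Gaussian perturbation method reaches expected residual $\varepsilon$ with $O(d\varepsilon^{-2}\log(2d/\varepsilon))$ evaluations. We also prove polynomial lower bounds in $d$ and in $1/\varepsilon$ for randomized methods. In infinite dimensions no bounded number of evaluations suffices.

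*2020 Mathematics Subject Classification.* 47J20, 47H09, 65K15, 68Q25.

*Key words and phrases.* System of variational inequalities, nonexpansive mapping, decoupled algorithm, Steiner point, oracle complexity.

## 1. Introduction and preliminaries

Systems of two variational inequalities are usually solved by eliminating one unknown and iterating a composite projection mapping. This approach was developed by Verma [19], and was applied to inverse strongly monotone mappings by Ceng, Wang and Yao [7].

Li, Guo, Liu and Kang [13] treat the two unknowns symmetrically. Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. Given $A,B,C,D:H\to H$, $M,N:H\times H\to H$, $f,g\in H$ and $\alpha,\beta>0$, they seek $x,y\in K$ with

$$
\begin{cases}
\langle\alpha(M(Ay,By)-f)+x-y,\,u-x\rangle\ge0,\\
\langle\beta(N(Cx,Dx)-g)+y-x,\,u-y\rangle\ge0,\qquad\forall u\in K.
\end{cases}\tag{1.1}
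$$

Let $P_K$ be the metric projection onto $K$, and put

$$
\Phi y=P_K\big(y-\alpha(M(Ay,By)-f)\big),\qquad
\Psi x=P_K\big(x-\beta(N(Cx,Dx)-g)\big).
$$

Then (1.1) says that $x=\Phi y$ and $y=\Psi x$. Algorithm 2.1 of [13] obtains $x$ from $F=\Phi\Psi$ alone and $y$ from $G=\Psi\Phi$ alone. (The line defining $t_n$ there has $x_n$ in place of $y_n$. We read it with $y_n$, as estimate (2.16) of [13] requires.)

The two limits form a solution because the product of the Lipschitz constants of $\Phi$ and $\Psi$ is assumed to be less than one. When the product equals one, a fixed point of $F$ need not match a fixed point of $G$. This suggests the following question.

*Can two procedures, one evaluating only $F$ and the other only $G$, still produce a solution of (1.1) without communicating, and at what cost?*

Let $\mathbb B$ be the closed unit ball of $H$, and let $\mathcal P$ be the class of pairs $(\Phi,\Psi)$ of nonexpansive mappings from $H$ into $\mathbb B$. Every such pair comes from (1.1): take $K=\mathbb B$, $\alpha=\beta=1$, $f=g=0$, $A=C=I$, $B=\Phi$, $D=\Psi$ and $M(x,y)=N(x,y)=x-y$. If $K\subseteq\mathbb B$ and the Lipschitz constants satisfy $\theta_1\theta_2\le1$ with, say, $\theta_1>1$, then the rescaled pair $(\theta_1^{-1}\Phi,\Psi(\theta_1\,\cdot))$ belongs to $\mathcal P$. We therefore work with $\mathcal P$, and reuse the letters of (1.1) freely.

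The error is measured by the residual

$$
r(x,y)=\|x-\Phi y\|+\|y-\Psi x\|,
$$

which is $2$-Lipschitz in each variable.

**Definition 1.1.** A *decoupled algorithm of cost $n$* consists of two procedures that do not communicate. The first evaluates $F$ exactly at no more than $n$ adaptively chosen points of $H$ and returns $x$. The second does the same with $G$ and returns $y$. In a *randomized* algorithm the procedures are measurable and may share a random seed. The algorithm has *accuracy $\varepsilon$* if $\mathbb E\,r(x,y)\le\varepsilon$ for every pair in $\mathcal P$.

For $H=\mathbb R^d$, let $n_{\rm det}(d,\varepsilon)$ and $n_{\rm ran}(d,\varepsilon)$ be the least costs of deterministic and randomized algorithms of accuracy $\varepsilon$. For $0<\varepsilon<1/8$ we prove

$$
(8\varepsilon)^{-(d-1)/4}\le n_{\rm det}(d,\varepsilon)\le(26/\varepsilon)^{4d}\qquad(d\ge2),
$$

$$
c_1\sqrt{d/\log d}\le n_{\rm ran}(d,\varepsilon)\le c_2\,d\,\varepsilon^{-2}\log(2d/\varepsilon)\qquad(d\ge d_0),
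$$

where $c_1,c_2,d_0$ are positive absolute constants. We also show that no exponent of $1/\varepsilon$ below $2$ is valid in all dimensions.

The coupled problem is much easier. Lieder [14] proved that Halpern's iteration for a nonexpansive $V$ with a fixed point $w^*$ satisfies $\|w_k-Vw_k\|\le2\|w_0-w^*\|/(k+1)$. Since $r(x,\Psi x)=\|x-Fx\|$, a single evaluation of $\Psi$ brings the deterministic cost down to $O(1/\varepsilon)$ in every dimension.

The closest earlier work known to us is that of Bauschke and Moursi [3] on the two orders of the Douglas–Rachford operator. They show that the two fixed point sets are isometric, and that the iterates correspond under affinity assumptions. Their correspondence uses one of the factors, which is unavailable here. The identity $\operatorname{fix}(\Psi\Phi)=\Psi(\operatorname{fix}(\Phi\Psi))$ for a selection rule is known in semantics as dinaturality [18]. The communication problem in [9] is different from ours: there each party knows one factor, and messages are exchanged. Our gap between deterministic and randomized cost resembles the one for the volume of a convex body [2, 8].

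One special case will be used twice. Let $C\subseteq\mathbb R^d$ be nonempty, compact and convex, and let $\Sigma$ be an affine isometry with $C\cup\Sigma C\subseteq\mathbb B$. For $\Phi=P_C\Sigma^{-1}$ and $\Psi=\Sigma P_C$ we have

$$
F=P_C,\qquad G=P_{\Sigma C},\qquad\|y-\Sigma x\|\le r(x,y).\tag{1.2}
$$

The inequality holds because $\Phi y\in C$, so that $\|x-P_Cx\|\le\|x-\Phi y\|$.

We need two known facts. The first is a cutting plane bound; compare [11].

**Lemma 1.1.** *Let $V:\mathbb R^d\to\mathbb B$ be nonexpansive and $0<\delta\le1$. A point $w$ with $\|w-Vw\|\le\delta$, together with $Vw$, can be found deterministically with at most $1+3d\log(4/\delta)$ evaluations of $V$.*

*Proof.* Start with the body $2\mathbb B$ and evaluate $V$ at the centroid $w$ of the current body. If $\|w-Vw\|>\delta$, intersect the body with $\{z:\langle w-Vw,z-w\rangle\le0\}$ and repeat. A fixed point $w^*$ satisfies $\langle w-Vw,w-w^*\rangle\ge\frac12\|w-Vw\|^2$, so the ball $w^*+\frac\delta2\mathbb B$ is never cut. By Grünbaum's inequality [10], each cut leaves at most the fraction $1-1/e$ of the volume. Comparing volumes gives the bound. □

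**Lemma 1.2.** *Let $\omega$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, let $e$ be a unit vector, and let $0<t<1$. Then*

$$
\mathbb P(|\langle\omega,e\rangle|>t)\le2\exp(-dt^2/2),\qquad
\mathbb P(\langle\omega,e\rangle>1-t)\le(2t)^{(d-1)/2}.
$$

The first estimate is [1, Lemma 2.2]. The second holds because the cap lies in a ball of radius $\sqrt{2t}$ and surface area is monotone on convex bodies.

Below, $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. Unless stated otherwise, $H=\mathbb R^d$ and $(\Phi,\Psi)\in\mathcal P$.

## 2. Main results

We first observe that complete knowledge of $F$ and of $G$ is enough.

**Lemma 2.1.** *In any Hilbert space, the Chebyshev centres of $\operatorname{Fix}F$ and $\operatorname{Fix}G$ form a solution of the system.*

*Proof.* Both sets are nonempty, bounded, closed and convex. The mappings $\Psi$ and $\Phi$ are mutually inverse and nonexpansive between them, hence isometric. The centre of $\operatorname{Fix}F$ is the unique minimizer on that set of the strongly convex function $x\mapsto\sup_{z\in\operatorname{Fix}F}\|x-z\|^2$. Isometries preserve this description. □

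**Remark 2.1.** Lemma 2.1 only combines the argument of [3, Theorem 2.1] with the classical idea of an invariant centre [5]. It gives no algorithm, since $\operatorname{Fix}F$ does not depend continuously on $F$. The next two lemmas replace convexity and isometry by stable estimates.

**Lemma 2.2.** *If $(X,Y)$ is a random element of $\mathbb B\times\mathbb B$, then $r(\mathbb EX,\mathbb EY)\le\sqrt{8\,\mathbb E\,r(X,Y)}$.*

*Proof.* Put $x=\mathbb EX$ and $y=\mathbb EY$. We have $\|Y-\Psi x\|\le\|X-x\|+\|Y-\Psi X\|$, and the first two norms are at most $2$. Hence

$$
\operatorname{Var}Y+\|y-\Psi x\|^2=\mathbb E\|Y-\Psi x\|^2\le\operatorname{Var}X+4\,\mathbb E\|Y-\Psi X\|.
$$

Adding the symmetric inequality gives $\|x-\Phi y\|^2+\|y-\Psi x\|^2\le4\,\mathbb E\,r(X,Y)$. □

The next estimate is of Powers–Størmer type [17]. We give a direct proof.

**Lemma 2.3.** *Let $(X,Y)$ be a bounded random element of $\mathbb R^d\times\mathbb R^d$, let $(X',Y')$ be an independent copy, and put $\Delta=\|X-X'\|^2-\|Y-Y'\|^2$. There are an orthogonal matrix $Q$ and a vector $c$ such that*

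$$
\mathbb E\|Y-QX-c\|^2\le\big(\tfrac d2\,\mathbb E\Delta^2\big)^{1/2}.
$$

*Proof.* Centre $X$ and $Y$. By polar decomposition, after replacing $X$ by some $QX$ we may assume that $P=\mathbb E\,YX^{\mathsf T}$ is symmetric and positive semidefinite. Let $U=X-Y$ and $V=X+Y$ have covariance matrices $\Gamma_U$ and $\Gamma_V$. Then $\Gamma_V=\Gamma_U+4P$, and $\Gamma=\mathbb E\,UV^{\mathsf T}$ is symmetric. Moreover,

$$
\Delta=\langle U,V\rangle+\langle U',V'\rangle-k,\qquad k=\langle U,V'\rangle+\langle V,U'\rangle.
$$

Given either copy, $k$ has mean zero, so it is orthogonal in $L^2$ to the first two terms. Therefore

$$
\mathbb E\Delta^2\ge\mathbb Ek^2=2\operatorname{tr}(\Gamma_U\Gamma_V)+2\operatorname{tr}\Gamma^2
\ge2\operatorname{tr}\Gamma_U^2\ge\tfrac2d(\operatorname{tr}\Gamma_U)^2.\qquad\square
$$

For one lower bound we shall hide small coordinates by a self-scaled threshold, similar to the scale equation in Huber's Proposal 2 [12]. Let $e_1,\dots,e_n$ be orthonormal, let $\eta=1/(2n)$, and write $s_\lambda(t)=\operatorname{sgn}(t)(|t|-\lambda)_+$. For $0\le k\le n$ and $u\in H$, the equation

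$$
w=u-\sum_{j\le k}s_{\eta\|w\|}(\langle u,e_j\rangle)\,e_j\tag{2.1}
$$

has a unique solution, since its right side is an $\eta\sqrt n$-contraction in $w$. Put $\Theta_ku=u-w$ and $\Theta=\Theta_n$.

**Lemma 2.4.** *Let $\kappa=(1-\frac1{4n})^{1/2}$.*

(a) *The mapping $\kappa\Theta$ is nonexpansive, and $\Theta u=u$ on $\operatorname{span}(e_1,\dots,e_n)$.*

(b) *Let $z$ be the component of $u$ orthogonal to $e_1,\dots,e_k$. If $|\langle z,e_j\rangle|\le\eta\|z\|$ for all $j>k$, then $\Theta u=\Theta_ku$.*

*Proof.* (a) Write $u=\sigma+w$ and $u'=\sigma'+w'$, where $\sigma=\Theta u$ and $\sigma'=\Theta u'$. Put $|\sigma|_1=\sum_j|\langle\sigma,e_j\rangle|$. By (2.1),

$$
\langle\sigma,w\rangle=\eta|\sigma|_1\|w\|,\qquad\langle\sigma,w'\rangle\le\eta|\sigma|_1\|w'\|,
$$

and symmetrically for $\sigma'$. Hence

$$
\langle\sigma-\sigma',w-w'\rangle\ge\eta(|\sigma|_1-|\sigma'|_1)(\|w\|-\|w'\|)
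\ge-\eta\sqrt n\,\|\sigma-\sigma'\|\,\|w-w'\|.
$$

It follows that $\|u-u'\|^2\ge(1-n\eta^2)\|\sigma-\sigma'\|^2=\kappa^2\|\sigma-\sigma'\|^2$. If $u$ lies in the span, then $w=0$ solves (2.1) for $k=n$.

(b) The solution for the index $k$ satisfies $\|w\|\ge\|z\|$. The terms with $j>k$ then vanish, so it also solves the equation for the index $n$. □

We now give two algorithms. Each is run once with $V=F$, returning $x$, and once with $V=G$, returning $y$. Let $0<\varepsilon\le1$.

**Algorithm 2.1.** *Put $s=\varepsilon/10$, $\tau=s^4/(256d^2)$ and $m=\lceil64/\varepsilon^2\rceil$. For $\xi\in H$, apply Lemma 1.1 to the mapping $w\mapsto V(w+\tau\xi)$ with $\delta=\tau^2$. The point $u=w+\tau\xi$ satisfies*

$$
\|u-Vu-\tau\xi\|\le\tau^2.\tag{2.2}
$$

*Set $z_V(\xi)=Vu$. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_m$ and return $\frac1m\sum_jz_V(\xi_j)$.*

**Algorithm 2.2.** *Put $\eta=(\varepsilon/19)^2$. Evaluate $V$ on an $\eta^2$-net $\mathcal N\subseteq\mathbb B$ of $\mathbb B$ with at most $(3/\eta^2)^d$ points. Among the laws of random elements $U$ of $\mathcal N$, maximize*

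$$
J_V(U)=\operatorname{Var}U-\eta^{-1}\,\mathbb E\|U-VU\|,
$$

*and return the mean of a maximizer.*

**Theorem 2.1.** *Algorithm 2.1 has accuracy $\varepsilon$. Hence, for $d\ge1$ and $0<\varepsilon\le1$,*

$$
n_{\rm ran}(d,\varepsilon)\le c_2\,d\,\varepsilon^{-2}\log(2d/\varepsilon).
$$

*Proof.* For $\xi,\zeta\in H$, let $u$ and $v$ be the points in (2.2) for $(F,\xi)$ and $(G,\zeta)$. Put $a=u-Fu$, $b=v-Gv$ and

$$
x(\xi)=Fu,\qquad y'(\xi)=\Psi u,\qquad x'(\zeta)=\Phi v,\qquad y(\zeta)=Gv.
$$

These four points lie in $\mathbb B$. The primed ones are used only in the analysis. By nonexpansiveness and (2.2),

$$
r(x,y')\le\|a\|\le\tau(\|\xi\|+1),\qquad r(x',y)\le\|b\|\le\tau(\|\zeta\|+1).\tag{2.3}
$$

*Step 1: a monotonicity relation between the two runs.* Since $u=x+a$ and $v=y+b$,

$$
\|y-y'\|=\|\Psi x'-\Psi u\|\le\|x-x'+a\|,\qquad
\|x-x'\|=\|\Phi y'-\Phi v\|\le\|y-y'+b\|.
$$

Squaring and adding gives

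$$
\langle a,x-x'\rangle+\langle b,y-y'\rangle\ge-\tfrac12(\|a\|^2+\|b\|^2).
$$

By (2.2) and (2.3), it follows that for all $\xi,\zeta$,

$$
\langle\xi,x-x'\rangle+\langle\zeta,y-y'\rangle\ge-\tau(6+\|\xi\|^2+\|\zeta\|^2).\tag{2.4}
$$

*Step 2: an approximate isometry.* Let $\gamma$ be the standard Gaussian measure. Let $(X,Y)$ equal $(x(\xi),y'(\xi))$ or $(x'(\xi),y(\xi))$ with probability $1/2$ each, where $\xi$ has law $\gamma$. By (2.3), the $L^2$ norm of $r(X,Y)$ is at most $2\tau\sqrt d$. For an independent copy, nonexpansiveness gives

$$
\big|\,\|X-X'\|-\|Y-Y'\|\,\big|\le r(X,Y)+r(X',Y').
$$

Thus $(\mathbb E\Delta^2)^{1/2}\le16\tau\sqrt d$. Lemma 2.3 provides $Q$ and $c$ with $\mathbb E\|Y-QX-c\|^2\le12\tau d$. Consequently each of the functions

$$
h(\xi)=y'(\xi)-Qx(\xi)-c,\qquad h'(\zeta)=y(\zeta)-Qx'(\zeta)-c
$$

has norm at most $5\sqrt{\tau d}$ in $L^2(\gamma)$.

*Step 3: the means nearly agree.* We use an averaged form of Minty's perturbation argument [15]. Let $\bar x,\bar x',\bar y$ be the $\gamma$-means of $x,x',y$. Choose a unit vector $\omega$ with $\langle\omega,\bar x-\bar x'\rangle=\|\bar x-\bar x'\|$.

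Substitute $\zeta=Q(\xi+s\omega)$ in (2.4). Since $y-y'=Q(x'-x)+h'-h$, we obtain

$$
s\langle\omega,x(\xi)-x'(\zeta)\rangle
\le\tau(6+\|\xi\|^2+\|\zeta\|^2)+\|\zeta\|\big(\|h(\xi)\|+\|h'(\zeta)\|\big).\tag{2.5}
$$

Let $\xi$ have law $\gamma$. Then $\zeta$ has density $\rho(z)=\exp(s\langle Q\omega,z\rangle-s^2/2)$ with respect to $\gamma$, and

$$
\int|\rho-1|\,d\gamma\le\frac{2s}{\sqrt{2\pi}}\le s,\qquad
\int\rho^2\|z\|^2\,d\gamma=e^{s^2}(d+4s^2)\le3d,\qquad
\mathbb E\|\zeta\|^2\le\frac{5d}4.
$$

The expectation of the left side of (2.5) is therefore at least $s(\|\bar x-\bar x'\|-s)$. By the Cauchy–Schwarz inequality, that of the right side is at most

$$
9\tau d+5\sqrt{\tau d}\,\big(\sqrt{5d/4}+\sqrt{3d}\big)\le16d\sqrt\tau=s^2.
$$

Hence $\|\bar x-\bar x'\|\le2s$.

*Step 4: conclusion.* Lemma 2.2 and (2.3) give $r(\bar x',\bar y)\le(16\tau\sqrt d)^{1/2}\le s$. So $r(\bar x,\bar y)\le5s$. The two sample means have expected distance at most $m^{-1/2}$ from $\bar x$ and $\bar y$. Their expected residual is thus at most $5s+4m^{-1/2}\le\varepsilon$. The cost is at most $m(1+3d\log(4/\tau^2))$. □

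**Remark 2.2.** The two runs need no common seed, and the proof applies to any measurable choice of $u$ satisfying (2.2). With Halpern's iteration in place of Lemma 1.1, the number of arithmetic operations is also polynomial in $d$ and $1/\varepsilon$.

The method has a geometric meaning. For $z\in\operatorname{Fix}F$ we have $\langle u-Fu,u-z\rangle\ge0$. As $\tau\to0$, every cluster point of $z_F(\xi)$ therefore maximizes $\langle\xi,\cdot\rangle$ on $\operatorname{Fix}F$. The maximizer is unique for almost every $\xi$, so $\bar x$ tends to the Steiner point of $\operatorname{Fix}F$ (see [6] for this centre and its algorithmic use). The estimate in Theorem 2.1 requires no rate for this convergence.

**Theorem 2.2.** *Algorithm 2.2 has accuracy $\varepsilon$. Hence $n_{\rm det}(d,\varepsilon)\le(26/\varepsilon)^{4d}$ for $d\ge1$ and $0<\varepsilon\le1$.*

*Proof.* Let $j_F,j_G$ be the two maxima, attained at $U$ and $Z$, so that $x=\mathbb EU$ and $y=\mathbb EZ$. A net point nearest to a fixed point shows that $j_F\ge-2\eta$. As $\operatorname{Var}U\le1$, we get $\mathbb E\|U-FU\|\le2\eta$.

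Let $Y$ be a net point nearest to $\Psi U$. Nonexpansive mappings do not increase variance. Also, $|\operatorname{Var}U_1-\operatorname{Var}U_2|\le4\,\mathbb E\|U_1-U_2\|$ for random elements of $\mathbb B$. Therefore

$$
\operatorname{Var}Y\ge\operatorname{Var}\Psi U-4\eta^2\ge\operatorname{Var}FU-4\eta^2\ge\operatorname{Var}U-8\eta-4\eta^2.
$$

Since $G\Psi=\Psi F$, we also have $\|Y-GY\|\le\|U-FU\|+2\eta^2$. Thus $j_G\ge J_G(Y)\ge j_F-12\eta$. By symmetry $j_F\ge j_G-12\eta$, so $J_G(Y)\ge j_G-24\eta$.

At the equal mixture of the laws of $Y$ and $Z$, the value of $J_G$ is

$$
\tfrac12\big(J_G(Y)+j_G\big)+\tfrac14\|\mathbb EY-y\|^2.
$$

This is at most $j_G$, whence $\|\mathbb EY-y\|\le7\sqrt\eta$. Finally, $r(U,Y)\le\|U-FU\|+2\eta^2$ has mean at most $3\eta$. By Lemma 2.2,

$$
r(x,y)\le\sqrt{24\eta}+14\sqrt\eta\le19\sqrt\eta=\varepsilon.\qquad\square
$$

**Theorem 2.3.** *If $d\ge2$ and $0<\varepsilon<1/8$, then $n_{\rm det}(d,\varepsilon)\ge(8\varepsilon)^{-(d-1)/4}$.*

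*Proof.* Suppose that an algorithm of accuracy $\varepsilon$ has cost $n<(8\varepsilon)^{-(d-1)/4}$. We may assume that each procedure makes exactly $n\ge1$ evaluations.

Run it with $F=G=P_{\mathbb B/2}$. Write the queries as $u_i=\|u_i\|\omega_i$ and $v_j=\|v_j\|\omega_j'$, with unit vectors $\omega_i,\omega'_j$. Let the answers be $p_i,p_j'$ and the outputs $x,y$. Lemma 1.2, applied to a uniformly random orthogonal matrix, yields an orthogonal $W$ with

$$
\langle W\omega_i,\omega'_j\rangle\le1-4\varepsilon\qquad\text{for all }i,j.
$$

For $\|c\|=2\varepsilon$, put $\Sigma z=Wz+c$, and let $C$ be the convex hull of all the points $p_i$ and $\Sigma^{-1}p'_j$. Both $C$ and $\Sigma C$ lie in $\mathbb B$.

We claim that $P_Cu_i=p_i$. If $\|u_i\|\le1/2$, then $u_i=p_i\in C$. Otherwise $p_i=\omega_i/2$, and

$$
\langle\Sigma^{-1}p'_j,\omega_i\rangle=\langle p'_j-c,W\omega_i\rangle\le\tfrac12(1-4\varepsilon)+2\varepsilon=\tfrac12.
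$$

So $C\subseteq\{z:\langle z,\omega_i\rangle\le1/2\}$, and the claim follows. In the same way, $P_{\Sigma C}v_j=p'_j$.

The algorithm therefore returns the same $x,y$ on the instance (1.2), and $\|y-Wx-c\|\le\varepsilon$. This cannot hold for both $c$ and $-c$. □

The next proof adapts the randomly oriented chains used for lower bounds in convex optimization [20]. Shift mappings play a similar role for fixed point problems in [16].

**Theorem 2.4.** *If $d\ge d_0$ and $0<\varepsilon\le1/8$, then $n_{\rm ran}(d,\varepsilon)\ge c_1\sqrt{d/\log d}$. If $\dim H=\infty$, no decoupled algorithm of finite cost has accuracy $1/8$.*

*Proof.* For large $d$ we can choose an integer $m\ge\max(4,c_1\sqrt{d/\log d})$ such that $n=2m$ satisfies

$$
2n^2\exp\Big(-\frac{d-n}{8n^2}\Big)\le\frac12.\tag{2.6}
$$

Let $e_1,\dots,e_n$ be a uniformly random orthonormal system, and take $\eta,\kappa,\Theta$ as in Lemma 2.4. Put $\delta=n^{-1/2}$, and let $\Pi$ be the projection onto the cube $\{\sum t_ke_k:0\le t_k\le\delta\}$. Define a self-mapping $L$ of the cube and a point $p$ by

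$$
L\Big(\sum_kt_ke_k\Big)=\delta e_1+\sum_{k<n}t_ke_{k+1},\qquad
p=\delta\sum_k\kappa^{2(k-1)}e_k.
$$

Then $p=L(\kappa^2p)$. The pair

$$
\Psi u=L\Pi(\kappa\Theta u)-p,\qquad\Phi v=\Pi(\kappa\Theta v+\kappa p)
$$

belongs to $\mathcal P$. Since $\Theta$ is the identity on the span of the $e_k$,

$$
Fu=\kappa L\Pi(\kappa\Theta u),\qquad Gv=0\ \text{ whenever }\Theta v=0.
$$

Consider an algorithm of cost $m-1$. Add redundant queries if necessary, and regard the outputs as the last queries $u_m=x$ and $v_m=y$.

In an idealized run, answer $u_k$ by $\kappa L\Pi(\kappa\Theta_{k-1}u_k)$ and answer every $v_k$ by $0$. Then $u_k$ depends only on the seed and $e_1,\dots,e_{k-1}$, while $v_k$ depends only on the seed. Given $e_1,\dots,e_{k-1}$, each later $e_j$ is uniform on the unit sphere of their orthogonal complement.

By Lemma 1.2 and (2.6), with probability at least $1/2$ the hypothesis of Lemma 2.4(b) holds for every $u_k$ with index $k-1$ and for every $v_k$ with index $0$. On this event the idealized run is the true run, and

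$$
\Psi x+p\in\operatorname{span}(e_1,\dots,e_m),\qquad|\langle y,e_j\rangle|\le\eta\|y\|\quad(1\le j\le n).
$$

Let $\omega=m^{-1/2}\sum_{j>m}e_j$. As $\kappa^{2n}\ge3/4$,

$$
\langle\Psi x,\omega\rangle=-\langle p,\omega\rangle\le-\frac3{4\sqrt2}<-\frac12,\qquad
|\langle y,\omega\rangle|\le\frac{\|y\|}{4\sqrt m}\le\frac{\|y\|}8.
$$

Hence $\|y-\Psi x\|>1/4$ if $\|y\|\le2$. The same is true if $\|y\|>2$, because $\Psi x\in\mathbb B$. The residual, averaged over the seed and the instance, therefore exceeds $1/8$. This proves the first assertion.

Now let $\dim H=\infty$, and let $P$ be the orthogonal projection onto a $d$-dimensional subspace. A pair on that subspace extends to the pair $(\Phi P,\Psi P)$ on $H$, and projecting the outputs does not increase the residual. An algorithm on $H$ would thus give one of the same cost in every finite dimension, contrary to the first assertion. □

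By Lemma 1.1, the coupled problem costs $O(\log(1/\varepsilon))$ in each fixed dimension. Decoupling destroys this rate already in the plane. The proof uses a collision argument, in the spirit of the distributed discrete logarithm problem [4].

**Theorem 2.5.** *Let $d\ge2$ and $0<\nu<2(d-1)/(d+7)$. Then $n_{\rm ran}(d,\varepsilon)>\varepsilon^{-\nu}$ for all sufficiently small $\varepsilon$.*

*Proof.* Suppose that algorithms of accuracy $\varepsilon$ and cost $n\le\varepsilon^{-\nu}$ exist along a sequence $\varepsilon\to0$. Implied constants below may depend on $d$. The assumption on $\nu$ allows us to choose $a$ with $4\nu/(d-1)<a<1-\nu/2$. Put $\rho=\varepsilon^a$ and $\ell=\log(1/\rho)$. Then

$$
n^2\rho^{(d-1)/2}\to0,\qquad n\ell^4\varepsilon^2/\rho^2\to0.\tag{2.7}
$$

*Step 1: a random instance.* Let $\|c\|\le9\varepsilon$. For small $\varepsilon$ this is at most $\rho/2$. Take a uniform Poisson process on the unit sphere with total intensity $\ell^2\rho^{-(d-1)/2}$. Give each of its points $\theta$ an independent Gaussian mark $b_\theta$ with mean $c$ and covariance $(\rho/\ell)^2I$.

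Call the configuration *good* if its points form a $\sqrt\rho$-net of the sphere and $\|b_\theta-c\|\le\rho/2$ for all $\theta$. This has probability $1-o(1)$. Indeed, $O(\rho^{-(d-1)/2})$ caps of radius $\sqrt\rho/2$ cover the sphere. Each cap is empty, and each mark violates its bound, with probability at most $\exp(-c_d\ell^2)$ for some $c_d>0$.

For a good configuration put $C=\operatorname{conv}\{\theta/2+b_\theta\}$. Comparing support functions gives

$$
(\tfrac12-2\rho)\mathbb B\subseteq C\subseteq(\tfrac12+\rho)\mathbb B.\tag{2.8}
$$

Let $W$ be an independent uniformly random orthogonal matrix, put $\Sigma z=W(z-c)$, and use the instance (1.2). The body $\Sigma C$ is generated in the same way by the configuration $\{(W\theta,W(b_\theta-c))\}$. Given $W$, this configuration has the law described above with $c=0$.

*Step 2: evaluations are local.* The *window* of $u\ne0$ is the cap $\{\theta:\|\theta-u/\|u\|\|\le7\sqrt\rho\}$. Give $u=0$ any fixed window. Let $C(u)$ be the convex hull of $0$ and the points $\theta/2+b_\theta$ with $\theta$ in the window. We claim that $P_Cu=P_{C(u)}u$ for a good configuration.

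This is clear for $u=0$. If $u\notin C$, let $q=P_Cu$ and $\omega=(u-q)/\|u-q\|$. If $0\ne u\in C$, let $q$ be the boundary point on the ray through $u$, and let $\omega$ be a unit outer normal there. In both cases (2.8) gives

$$
\langle q,\omega\rangle\ge\tfrac12-2\rho,\qquad\langle u/\|u\|,\omega\rangle\ge1-6\rho.
$$

The point $q$ is a convex combination of generators on the supporting hyperplane with normal $\omega$. Each of these has $\langle\theta,\omega\rangle\ge1-6\rho$, so $\|\theta-u/\|u\|\|\le2\sqrt{12\rho}\le7\sqrt\rho$. Thus $P_Cu\in C(u)\subseteq C$, which proves the claim. The same argument applies to $\Sigma C$.

In *Experiment I*, answer both procedures by these local rules, whether or not the configuration is good. By (1.2) and Markov's inequality, the event

$$
\mathcal E_c=\{\|y-W(x-c)\|\le4\varepsilon\}
$$

has probability at least $3/4-o(1)$.

*Step 3: the procedures see disjoint regions.* In *Experiment II*, answer the second procedure from an independent configuration with $c=0$. A *collision* occurs if the image under $W$ of a window of the first procedure meets a window of the second.

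Fix $W$ and the seed, and run the first procedure before the second, revealing the configuration window by window. Each window is determined by what has already been revealed. By the independence of a Poisson process on disjoint sets, the unrevealed part keeps its original law at every step. The two experiments can therefore be coupled to agree until a collision.

In Experiment II the matrix $W$ is independent of all the windows. A collision thus has probability $O(n^2\rho^{(d-1)/2})=o(1)$. So $\mathcal E_c$ has probability at least $3/4-o(1)$ in Experiment II as well.

*Step 4: the shift is undetectable.* Fix $c_0$ with $\|c_0\|=9\varepsilon$. In Experiment II, changing $c$ from $0$ to $c_0$ affects only the marks seen by the first procedure. Each window reveals $O(\ell^2)$ new marks in conditional expectation, and each new mark contributes relative entropy $\|c_0\|^2\ell^2/(2\rho^2)$.

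By the chain rule and (2.7), the relative entropy between the two laws of $(x,y,W)$ is $O(n\ell^4\varepsilon^2/\rho^2)=o(1)$. By Pinsker's inequality their total variation distance is $o(1)$. Hence both $\mathcal E_0$ and $\mathcal E_{c_0}$ have probability at least $3/4-o(1)$ under one law. These events are disjoint, a contradiction. □

**Remark 2.3.** The Lipschitz constant one cannot be increased in Theorems 2.1 and 2.2. Let $0<t<1$, let $e$ be a unit vector, and let $\varphi$ be one of the following homeomorphisms of $\mathbb B$:

$$
z\mapsto z,\qquad z\mapsto-z,\qquad z\mapsto z+t(1-\|z\|)e.
$$

The mappings $\Phi=\varphi P_{\mathbb B}$ and $\Psi=\varphi^{-1}P_{\mathbb B}$ are $(1-t)^{-1}$-Lipschitz, and $F=G=P_{\mathbb B}$ in all three cases. At any $(x,y)$ the three residuals add up to at least

$$
\max\{2\|P_{\mathbb B}y\|,\ t(1-\|P_{\mathbb B}y\|)\}\ge t/2.
$$

So even complete knowledge of $F$ and $G$ cannot guarantee an expected residual below $t/6$.

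**Remark 2.4.** For bounded $K\subseteq\mathbb R^d$, Theorems 2.1 and 2.2 carry the separate computation of [13] to the limiting case in which uniqueness is lost. The lower bounds concern the whole class $\mathcal P$, and do not apply to a fixed contraction factor below one. For fixed $\varepsilon<1/8$, the deterministic cost is $2^{\Theta(d)}$ and the randomized cost is $d^{\Theta(1)}$. We have not determined the exact order of the latter, which lies between $\sqrt{d/\log d}$ and $d\log d$.
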